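# Distributionally Robust Average-Reward Control under Partial Observation: A Computability Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust partially observable Markov decision processes (POMDPs) under the average-reward criterion. Without uncertainty, no algorithm can approximate the optimal average reward. Our main result determines which $f$-divergence balls remove this obstruction, under both SA- and S-rectangularity.

If $\lim_{t\to\infty}f(t)/t<\infty$, as for total variation, Hellinger and reverse Kullback–Leibler balls, then any positive radius $\delta$ yields a constant-gain Bellman solution, a value and an optimal policy, for every nominal POMDP. The value can be approximated whenever $f$ is efficiently computable. Wasserstein balls behave in the same way. If the limit is infinite, as for Kullback–Leibler and $\chi^2$ balls, then at every positive radius the value may fail to exist, and it cannot be approximated even where it does.

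For total variation, we compute an $\varepsilon$-optimal finite-memory policy in time $N^{O(1/(\delta\varepsilon))}$, where $N$ is the input size. In the SA-rectangular case, the exponent's dependence on $\delta$ is optimal under Gap-ETH, approximation is PSPACE-complete for unary $1/\delta$ and $1/\varepsilon$, and the exact threshold problem is undecidable. Finally, we give a finite-sample guarantee under a generative model.

## 1 Introduction

POMDPs are the standard model of sequential decisions made from incomplete measurements. For systems that run indefinitely, the natural objective is the long-run average reward. Its optimal value is well defined (Rosenberg et al., 2002), but no algorithm can approximate it (Madani et al., 2003). Known positive results therefore restrict the dynamics or the observations.

The undecidability proof assumes exactly known transition probabilities. A robust POMDP instead lets an adversary choose each transition from a ball around a nominal model. Bovy et al. (2024) establish the existence of the value over finite horizons. For the average reward, Latha et al. (2026) show that threshold problems are undecidable over general polytopes, a class that contains singletons and hence ordinary POMDPs. For the balls used in distributionally robust learning, the following question has, to our knowledge, remained open:

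> *When the radius is positive, does the robust average-reward value of a POMDP exist, and can it be approximated?*

Our starting point is the analysis of fully observed robust MDPs by Lu, Chen and Si (2026). They use the fact that a total variation (TV) or Wasserstein ball lets the adversary send a fixed amount of mass to the worst state. This bounds the span of the discounted values without any communication assumption. They then control Bellman-operator perturbations by the product of that span and a relative error.

We carry both steps to belief space. Two things change there. The adversary cannot set the controller's belief directly, and the controller cannot compute its belief, because it does not see the adversary's choices. Convexity handles the first difficulty and a minimax argument handles the second.

Our contributions are as follows.

- **Structural guarantees for arbitrary nominal models.** For Wasserstein balls, and for $f$-divergence balls whose generator has finite asymptotic slope, any positive radius gives a constant-gain Bellman solution with an explicit span bound. A single policy is optimal up to an additive constant at every horizon (Theorem 1).
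- **Planning and learning guarantees.** We give an approximation scheme (Theorem 2) and a finite-sample bound (Theorem 3). For TV balls we prove complementary hardness results (Theorem 4).
- **A complete dichotomy for $f$-divergences.** For every remaining $f$, existence and approximability both fail at every positive radius, even when the underlying MDP is communicating (Theorem 5 and Corollary 1). In particular, exchanging the two arguments of the Kullback–Leibler (KL) divergence changes whether the value is computable.

Section 2 discusses related work and Section 3 sets up the model. Section 4 states the results, and Section 5 gives an instance without a value. The remaining proofs are in the appendices.

## 2 Literature Review

**Average-reward POMDPs.** Bounding the span of discounted values through convexity and a reachability condition on the nominal model goes back to Platzman (1980); see also Hsu et al. (2006). Yu and Bertsekas (2008) show that finite-state controllers are near-optimal when the gain is constant. Approximation algorithms are known under a Doeblin condition on beliefs (Chatterjee et al., 2026) and for revealing observations (Asadi et al., 2026).

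Those results do not apply here. Our adversary knows more than the controller, and it is allowed, but not forced, to mix the state. In games with such one-sided information, the average-reward value need not exist (Sorin, 1984).

**Distributionally robust control.** The positive-radius argument for MDPs appears in Wang and Si (2025) and is made quantitative by Lu et al. (2026). The relative-error event that they use follows Chen et al. (2025). Osogami (2015) introduces robust POMDPs and proves convexity of their value functions. We use the dynamic semantics of Bovy et al. (2024). That the asymptotic slope of $f$ decides whether a ball can leave the nominal support is classical (Bayraksan and Love, 2015).

**Tools from games and complexity.** Our policies keep a vector of promised payoffs, as is usual in one-sided games (Horák et al., 2023). Our linear program is a sequence form (Koller et al., 1994), close to that of Li et al. (2017). The reductions use the hidden-clause construction of Papadimitriou and Tsitsiklis (1987), jointly controlled lotteries (Aumann and Maschler, 1995; Chatterjee et al., 2010), and the Big Match without monitoring (Blackwell and Ferguson, 1968; Coulomb, 1992).

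**Table 1.** Average-reward results.

| Model | Assumption | Result | Origin |
|---|---|---|---|
| POMDP | None | Not approximable | Madani et al. (2003) |
| Game with public signals | Doeblin beliefs | Value exists, approximable | Chatterjee et al. (2026) |
| POMDP | Revealing | Approximation EXPTIME-complete | Asadi et al. (2026) |
| Robust POMDP | General polytopes | Threshold undecidable | Latha et al. (2026) |
| Robust MDP | TV or Wasserstein ball | Constant gain, explicit span | Lu et al. (2026) |
| Robust POMDP | Finite-slope $f$ or Wasserstein ball | Constant gain, approximable | **This work** |
| Robust POMDP | Any other $f$-divergence ball | Value may not exist, not approximable | **This work** |

## 3 Preliminaries and Problem Formulation

### 3.1 Partially Observable Markov Decision Processes

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations. It has a nominal kernel $P=\{p_{s,a}\in\Delta(\mathcal S)\}$, an observation kernel $Z(o\mid a,s')$, and a reward $r:\mathcal S\times\mathcal A\to[0,1]$. It is *blind* if $|\mathcal O|=1$. It is *communicating* if every state can reach every other state under $P$ for some choice of actions.

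A policy $\pi$ draws $A_t$ from a distribution depending on $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$. By Kuhn's theorem, this includes policies with private random memory.

We write $\mathbf e_s$ for the point mass at $s$, $p_\wedge$ for the smallest positive entry of $P$, and $d_{\rm TV}(q,p)=\frac12\|q-p\|_1$. Inequalities between vectors or kernels are entrywise.

### 3.2 Uncertainty Sets and Rectangularity

An uncertainty set is a product $\mathcal P=\prod_s\mathcal P_s$ of nonempty compact convex sets $\mathcal P_s\subseteq\Delta(\mathcal S)^{\mathcal A}$. Its elements are kernels $Q=\{q_{s,a}\}$.

Let $f:(0,\infty)\to[0,\infty)$ be convex with $f(1)=0$. Nonnegativity loses no generality, since one can subtract a tangent at $1$. Put $f(0)=\lim_{t\downarrow0}f(t)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$. With the convention $\infty\cdot0=0$, define
$$
D_f(q\|p)=\sum_{x:\,p(x)>0}p(x)f\!\Big(\frac{q(x)}{p(x)}\Big)+f'(\infty)\sum_{x:\,p(x)=0}q(x).
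$$
For a metric $\rho$ on $\mathcal S$ of diameter $c$, and $\ell\ge1$, let $W_\ell^\ell(q,p)$ be the optimal transport cost for $\rho^\ell$.

Each $U\in\{D_f,W_\ell^\ell\}$ is jointly convex and lower semicontinuous, and $U(p,p)=0$. The *ball of radius* $\delta>0$ is defined by
$$
\begin{aligned}
&\text{SA-rectangular:}&&U(q_{s,a},p_{s,a})\le\delta\quad\text{for all }s,a,\\
&\text{S-rectangular:}&&|\mathcal A|^{-1}\textstyle\sum_aU(q_{s,a},p_{s,a})\le\delta\quad\text{for all }s.
\end{aligned}
$$
For Wasserstein balls, $\delta$ is thus the $\ell$-th power of the usual radius.

An adversary $\mathbf Q=(Q_t)$ chooses $Q_t\in\mathcal P$ as a function of $(H_t,S_0,\dots,S_t)$. The state $S_{t+1}$ is drawn from row $(S_t,A_t)$ of $Q_t$, and then $O_{t+1}\sim Z(\cdot\mid A_t,S_{t+1})$.

### 3.3 Long-Run Structure: Value and Bellman Equation

For $S_0\sim b$, let $R_T(b,\pi,\mathbf Q)=\mathrm E\sum_{t<T}r(S_t,A_t)$, and define
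$$
\underline g(b)=\sup_\pi\inf_{\mathbf Q}\liminf_{T\to\infty}\frac{R_T}T,\qquad
\overline g(b)=\inf_{\mathbf Q}\sup_\pi\limsup_{T\to\infty}\frac{R_T}T .
$$
The *value exists* at $b$ if these agree. A policy is *$\varepsilon$-optimal* if $\liminf_T R_T/T\ge\overline g(b)-\varepsilon$ for all $b$ and $\mathbf Q$.

Let $\mathcal V$ be the set of continuous convex functions on $\Delta(\mathcal S)$, and let $\operatorname{Span}(v)=\max v-\min v$, with extrema taken over the simplex. Extend each $v\in\mathcal V$ to $\mathbb R_+^{\mathcal S}$ by positive homogeneity. The extension is continuous and sublinear. Write
$$
r(b,a)=\sum_sb(s)r(s,a),\qquad bQ_a=\sum_sb(s)q_{s,a},\qquad (Z_{a,o}x)(s')=Z(o\mid a,s')x(s').
$$
If the next state has law $x$, then $G_av(x):=\sum_ov(Z_{a,o}x)$ is the expected value of $v$ at the posterior.

**Definition 1.** The robust Bellman operator is
$$
\mathcal Tv(b)=\min_{Q\in\mathcal P}F_v(b,Q),\qquad F_v(b,Q)=\max_{a\in\mathcal A}\big\{r(b,a)+G_av(bQ_a)\big\}.
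$$

This operator is monotone and commutes with adding constants. Hence it is nonexpansive in the supremum norm.

## 4 Structural Properties and Computational Guarantees

We first give a condition under which the Bellman equation has a constant-gain solution. We then derive planning and learning guarantees, and finally show where they stop.

### 4.1 Existence of a Constant-Gain Solution

**Assumption 1.** There is $\kappa\in(0,1]$ such that, for every $\nu=(\nu_a)\in\Delta(\mathcal S)^{\mathcal A}$, some $Q^\nu\in\mathcal P$ satisfies $q^\nu_{s,a}\ge\kappa\nu_a$ for all $s,a$.

The assumption holds whenever $\mathcal P$ contains one kernel with all entries positive. For balls, $\kappa$ can be chosen independently of $P$.

**Proposition 1.** *Under either rectangularity, Assumption 1 holds*

1. *for Wasserstein balls, with $\kappa=\min\{1,\delta/c^\ell\}$;*
2. *for $f$-divergence balls with $f'(\infty)<\infty$, with any $\kappa\in(0,1]$ such that $f(1-\kappa)+\kappa f'(\infty)\le\delta$.*

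*In the second case, one may take $\kappa=\min\{1/2,\delta/C_f\}$ for any positive $C_f\ge2f(1/2)+f'(\infty)$.*

For example, $\kappa=\min\{1,\delta\}$ works for TV, where $f(t)=|t-1|/2$, and for squared Hellinger distance, where $f(t)=(\sqrt t-1)^2/2$. For reverse KL, where $f(t)=t-1-\log t$, one may take $\kappa=1-e^{-\delta}$.

**Theorem 1.** *Under Assumption 1, there are $u\in\mathcal V$ and $g^*\in[0,1]$ with*
$$
\mathcal Tu=u+g^*,\qquad\min u=0,\qquad\max u\le1/\kappa. \tag{4.1}
$$
*Moreover, there are a policy $\pi^*$ and, for each $b$, an adversary $\mathbf Q^b$ such that, for all $b,T,\pi,\mathbf Q$,*
$$
R_T(b,\pi^*,\mathbf Q)\ge Tg^*-1/\kappa,\qquad R_T(b,\pi,\mathbf Q^b)\le Tg^*+u(b). \tag{4.2}
$$
*In particular, the value exists and equals $g^*$ at every $b$.*

*Remark.* The bound $1/\kappa$ is the one that Lu et al. (2026) prove for fully observed TV and Wasserstein models, and their two-state instances attain it. Partial observation therefore does not increase the worst-case span.

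### 4.2 Robust Average-Reward Planning and Learning

The algorithm finds the best $T$-step policy against the worst initial state and repeats it. Below, $h$ ranges over action–observation histories of length $|h|\le T$, and $hao$ denotes $h$ followed by $(a,o)$.

---

**Algorithm 1: Periodic robust planning**

**Input:** $\mathcal P,Z,r,\kappa$, and an accuracy $\varepsilon\in(0,1]$.

Set $T=\lceil1/(\kappa\varepsilon)\rceil$. Maximize $m$ over $m\in\mathbb R$, $x_h,x_{h,a}\ge0$ and $z_h\in\mathbb R^{\mathcal S}$, subject to
$$
x_\emptyset=1,\qquad m\le z_\emptyset(s)\ \text{ for all }s,\qquad z_h=0\ \text{ for }|h|=T,
$$
and, for $|h|<T$ and all $s,a,o$,
$$
\sum_ax_{h,a}=x_h,\qquad x_{hao}=x_{h,a},
$$
$$
z_h(s)\le\sum_ax_{h,a}r(s,a)+\min_{q_s\in\mathcal P_s}\sum_{a,s',o}q_{s,a}(s')Z(o\mid a,s')z_{hao}(s').
$$

**Return** $\tilde g=m/T$ and the policy that plays $a$ with probability $x_{h,a}/x_h$ (arbitrarily if $x_h=0$) and erases its history every $T$ steps.

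---

In complexity statements, all data, including $\kappa$, are rational and have total length $N$. We call $\mathcal P$ *polyhedral* if each $\mathcal P_s$ is given as the projection of a polytope described by linear inequalities. This covers TV balls, and Wasserstein balls with rational costs. We call $f$ *efficiently computable* if its values at positive rationals, and $f'(\infty)$ when finite, can be computed to within $2^{-j}$ in time polynomial in $j$ and the length of the argument.

**Theorem 2.** *Suppose Assumption 1 holds.*

1. *Algorithm 1 returns $\tilde g\in[g^*-\varepsilon,g^*]$ and an $\varepsilon$-optimal policy.*
2. *If $\mathcal P$ is polyhedral, it runs in time polynomial in $N$, $T$ and $(|\mathcal A||\mathcal O|)^T$, hence in time $N^{O(1/(\kappa\varepsilon))}$.*
3. *Let $\mathcal P$ be polyhedral, or a ball for a fixed efficiently computable $f$ with $f'(\infty)<\infty$. Then $g^*$ can be approximated within $\varepsilon$ in space polynomial in $N$ and $1/(\kappa\varepsilon)$. It can also be approximated in time $2^{\operatorname{poly}(N,\log(1/\varepsilon))}$.*

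**Generative model.** Now suppose that $Z$ and $r$ are known, and that a simulator provides $n$ independent samples from each $p_{s,a}$. The state remains hidden when the policy is deployed. Let $\widehat{\mathcal P}$ be the ball of radius $\delta$ around the empirical kernel $\widehat P$.

**Theorem 3.** *Let $\mathcal P$ and $\kappa$ be as in Proposition 1, and let $\varepsilon,\beta\in(0,1)$. Run Algorithm 1 on $\widehat{\mathcal P}$ with accuracy $\varepsilon/2$. Let the returned policy also start a new period, with empty history, with probability $\kappa\varepsilon/6$ after each step. If*
$$
n\ge\frac{108}{p_\wedge\kappa^2\varepsilon^2}\log\frac{2|\mathcal S|^2|\mathcal A|}{\beta},
$$
*then, with probability at least $1-\beta$, we have $|\tilde g-g^*|\le\varepsilon$ and the policy is $\varepsilon$-optimal for $\mathcal P$.*

*Remark.* The total sample size is $\widetilde O(|\mathcal S||\mathcal A|p_\wedge^{-1}\kappa^{-2}\varepsilon^{-2})$, independently of $|\mathcal O|$. The corresponding explicit policy bound of Lu et al. (2026) for fully observed models has $p_\wedge^{-2}$ in place of $p_\wedge^{-1}$. Their policy is stationary, however, and their general bound adapts to the span of the instance.

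### 4.3 Sharpness and the Dichotomy

**Theorem 4.** *Consider SA-rectangular TV balls.*

1. *Approximating $g^*$ within $1/40$ is PSPACE-hard when $1/\delta$ is given in unary.*
2. *Under randomized Gap-ETH, no algorithm does so in time $\varphi(1/\delta)N^{o(1/\delta)}$, for any function $\varphi$.*
3. *For each fixed rational $\delta\in(0,1)$, it is undecidable whether $g^*>(1-\delta)/2$, even for blind instances.*

The remaining divergences include KL, $\chi^2$ and all Cressie–Read divergences of order $k>1$.

**Theorem 5.** *Let $f'(\infty)=\infty$, and fix either rectangularity.*

1. *There is a blind communicating POMDP with $18$ states, and an initial state, at which the value fails to exist for every $\delta>0$.*
2. *There is a class of blind communicating POMDPs, with initial laws, whose values exist, do not depend on $\delta$, and cannot be approximated within any fixed $\varepsilon<1/2$.*

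Thus nominal weak communication and a small radius, which suffice for KL balls under full observation (Lu et al., 2026), do not suffice here. Proposition 1 and Theorems 1, 2 and 5 together answer the question of Section 1.

**Corollary 1.** *Fix $f$, a rational $\delta>0$, and either rectangularity. The value exists for every POMDP and initial law if and only if $f'(\infty)<\infty$. If $f$ is efficiently computable, the same condition is necessary and sufficient for $\underline g(b)$ to be approximable to arbitrary accuracy.*

*Remark.* These results concern randomized policies and an adversary that may change the kernel at each step. We make no claim about an adversary that must fix one kernel forever. We also do not know whether the exponential-time bound in Theorem 2(3) is optimal for TV balls with $\delta$ given in binary.

## 5 An Instance without a Value

The following instance proves Theorem 5(1). It is a blind Big Match in which the adversary acts by biasing a coin. A hidden key makes the model communicating while making it costly to start again.

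**Definition 2.** A state consists of a mode in $\{\text{open},\text{won},\text{lost}\}$, a key $j\in\{1,2,3\}$, and a coin $x\in\{0,1\}$. There is one observation. The initial state is $(\text{open},1,1)$, and every nominal transition redraws the coin uniformly. There are seven actions:

- $\text{wait}_i$, for $i=1,2,3$, preserves the mode and the key.
- $\text{stop}_i$, for $i=1,2,3$, does the same, except that mode open becomes won if $x=0$ and lost if $x=1$.
- $\text{scramble}$ sets the mode to open and redraws the key uniformly.

The reward is $0$ for scramble and whenever $i\ne j$. Otherwise it is $x$, $1$ or $0$ in modes open, won and lost, respectively.

*Proof of Theorem 5(1).* Scramble reaches every open state, and a subsequent stop reaches every other state. So the model is communicating.

By continuity of $f$, choose $\eta\in(0,1/6]$ with $\frac12f(1+2\eta)+\frac12f(1-2\eta)\le\delta$. The adversary can then give the next coin mean $\frac12\pm\eta$ under all wait and stop actions, leaving scramble nominal.

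Fix a policy and $\xi>0$. Since the model is blind, the action sequence can be drawn in advance. Let $\tau$ be the time of its first stop, and choose $L\ge1$ with $\Pr(L\le\tau<\infty)\le\xi$. Let the adversary use mean $\frac12+\eta$ for the coins $x_1,\dots,x_{L-1}$ and mean $\frac12-\eta$ afterwards. Condition on the action sequence.

- If it contains a scramble, the key is uniform from then on. Later expected rewards are at most $\frac13\le\frac12-\eta$.
- If it has no scramble and $\tau<L$, the mode becomes won with probability at most $\frac12-\eta$, and lost otherwise.
- If it has no scramble and $\tau=\infty$, expected rewards from time $L$ on are at most $\frac12-\eta$.

The reverse Fatou lemma gives $\limsup_TR_T/T\le\frac12-\eta+\xi$.

Conversely, fix an adversary. Let $\mu_t=\Pr(x_t=1)$ when the controller always plays $\text{wait}_1$. If $\mu_t\ge\frac12$ for all $t$, that policy earns at least $\frac12$ per step. Otherwise, the controller plays $\text{stop}_1$ at a time $t$ with $\mu_t<\frac12$, and $\text{wait}_1$ at all other times. This earns $1-\mu_t>\frac12$ in the long run. Hence
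$$
\underline g\le\sup_\pi\inf_{\mathbf Q}\limsup_T\frac{R_T}T\le\frac12-\eta<\frac12\le\inf_{\mathbf Q}\sup_\pi\liminf_T\frac{R_T}T\le\overline g.\qquad\square
$$

## References

- Asadi, A., K. Chatterjee, D. Lurie (2026). The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099.
- Aumann, R., M. Maschler (1995). *Repeated Games with Incomplete Information*. MIT Press.
- Bayraksan, G., D. Love (2015). Data-driven stochastic programming using phi-divergences. *INFORMS TutORials*.
- Blackwell, D., T. Ferguson (1968). The Big Match. *Ann. Math. Statist.* 39.
- Bovy, E., M. Suilen, S. Junges, N. Jansen (2024). Imprecise probabilities meet partial observability: game semantics for robust POMDPs. arXiv:2405.04941.
- Chatterjee, K., L. Doyen, H. Gimbert, T. Henzinger (2010). Randomness for free. arXiv:1006.0673.
- Chatterjee, K., D. Lurie, R. Saona, B. Ziliotto (2026). Approximating the uniform value in hidden stochastic games with Doeblin condition. arXiv:2602.06480.
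- Chen, Z., S. Wang, N. Si (2025). Sample complexity of distributionally robust average-reward reinforcement learning. Preprint.
- Coulomb, J.-M. (1992). Repeated games with absorbing states and no signals. *Int. J. Game Theory* 21.
- Gimbert, H., Y. Oualhadj (2010). Probabilistic automata on finite words: decidable and undecidable problems. *ICALP*.
- Horák, K., B. Bošanský, V. Kovařík, C. Kiekintveld (2023). Solving zero-sum one-sided partially observable stochastic games. *Artif. Intell.* 316.
- Hsu, S.-P., D.-M. Chuang, A. Arapostathis (2006). On the existence of stationary optimal policies for partially observed MDPs under the long-run average cost criterion. *Systems Control Lett.* 55.
- Koller, D., N. Megiddo, B. von Stengel (1994). Fast algorithms for finding randomized strategies in game trees. *STOC*.
- Latha, D., D. Reji, Đ. Žikelić, S. Krishna (2026). Reward objectives for robust (PO)MDPs: a law-preserving equivalence with (partially observable) games. arXiv:2610.26568.
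- Li, L., C. Langbort, J. Shamma (2017). Security strategies of both players in asymmetric information zero-sum stochastic games with an informed controller. arXiv:1711.02308.
- Lu, C., Z. Chen, N. Si (2026). Distributionally robust average-reward reinforcement learning: finite-sample guarantees under weak communication. arXiv:2609.32727.
- Madani, O., S. Hanks, A. Condon (2003). On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.* 147.
- Manurangsi, P. (2020). Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA*; arXiv:1910.11850.
- Osogami, T. (2015). Robust partially observable Markov decision process. *ICML*.
- Papadimitriou, C., J. Tsitsiklis (1987). The complexity of Markov decision processes. *Math. Oper. Res.* 12.
- Paz, A. (1971). *Introduction to Probabilistic Automata*. Academic Press.
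- Platzman, L. (1980). Optimal infinite-horizon undiscounted control of finite probabilistic systems. *SIAM J. Control Optim.* 18.
- Rosenberg, D., E. Solan, N. Vieille (2002). Blackwell optimality in Markov decision processes with partial observation. *Ann. Statist.* 30.
- Shamir, A. (1992). IP = PSPACE. *J. ACM* 39.
- Sorin, S. (1984). "Big Match" with lack of information on one side (Part I). *Int. J. Game Theory* 13.
- Wang, S., N. Si (2025). Bellman optimality of average-reward robust Markov decision processes with a constant gain. Preprint.
- Yu, H., D. Bertsekas (2008). On near optimality of the set of finite-state controllers for average cost POMDP. *Math. Oper. Res.* 33.

## Appendix A: Basic Properties and Perturbation Bounds

This appendix proves Proposition 1 and two estimates for $\mathcal T$. The first bounds the effect of a relative error. The second uses the adversary's freedom to turn an additive error into a relative one.

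*Proof of Proposition 1.* Take $q^\nu_{s,a}=(1-\kappa)p_{s,a}+\kappa\nu_a$. This moves at most mass $\kappa$, so its transport cost is at most $\kappa c^\ell$.

Convexity gives $f(t+y)\le f(t)+yf'(\infty)$ for $t,y\ge0$. Applying this with $t=1-\kappa$ in each coordinate of the nominal support yields
$$
D_f(q^\nu_{s,a}\|p_{s,a})\le f(1-\kappa)+\kappa f'(\infty).
$$
Thus $Q^\nu$ lies in the SA-rectangular ball, which is contained in the S-rectangular one. Finally, convexity gives $f(1-\kappa)\le2\kappa f(1/2)$ for $\kappa\le1/2$. $\square$

**Lemma 1.** *Let $v\in\mathcal V$ and $\theta\in[0,1]$. If $x,y\in\Delta(\mathcal S)$ satisfy $x\ge(1-\theta)y$, then*
$$
G_av(x)\le(1-\theta)G_av(y)+\theta\max v\le G_av(y)+\theta\operatorname{Span}(v).
$$
*Consequently, for kernels with $Q\ge(1-\theta)Q'$, we have $F_v(b,Q)\le F_v(b,Q')+\theta\operatorname{Span}(v)$.*

*Proof.* Write $x=(1-\theta)y+\theta w$ with $w\in\Delta(\mathcal S)$. The function $G_av$ is convex. On the simplex it is an average of values of $v$, so it lies between $\min v$ and $\max v$. This gives both inequalities. For the last claim, take $x=bQ_a$ and $y=bQ'_a$. $\square$

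Define
$$
Y=\big\{(b,y):\ b\in\Delta(\mathcal S),\ y_{s,a}=b(s)q_{s,a}\text{ for some }Q\in\mathcal P\big\}.
$$
This set is compact. It is convex because $\mathcal P$ is a product over states and $\lambda\mathcal P_s+\lambda'\mathcal P_s=(\lambda+\lambda')\mathcal P_s$ for $\lambda,\lambda'\ge0$.

**Lemma 2.** *Under Assumption 1, $\mathcal T$ maps $\mathcal V$ into $\mathcal V$, and*
$$
|\mathcal Tv(b)-\mathcal Tv(b')|\le\big(1+\operatorname{Span}(v)/\kappa\big)\,d_{\rm TV}(b,b').
$$

*Proof.* Since $bQ_a=\sum_sy_{s,a}$, the quantity $F_v(b,Q)$ is a convex function of $(b,y)\in Y$. Minimizing over $y$ preserves convexity.

Let $d=d_{\rm TV}(b,b')>0$ and $w=(b'-b)_+/d\in\Delta(\mathcal S)$, so that $b\ge b'-dw$. Let $Q'$ attain $\mathcal Tv(b')$, and put
$$
\nu_a=wQ'_a,\qquad\theta=\frac d{d+\kappa},\qquad Q=(1-\theta)Q'+\theta Q^\nu\in\mathcal P.
$$
Since $(1-\theta)d=\theta\kappa$,
$$
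bQ_a\ge(1-\theta)(b'Q'_a-d\nu_a)+\theta\kappa\nu_a=(1-\theta)\,b'Q'_a .
$$
Lemma 1 and $|r(b,a)-r(b',a)|\le d$ give $\mathcal Tv(b)\le\mathcal Tv(b')+d+\theta\operatorname{Span}(v)$. Now use $\theta\le d/\kappa$, and exchange $b$ and $b'$. $\square$

## Appendix B: Bellman Solution and Verification

We first state a verification lemma that serves Theorems 1, 2 and 3.

**Definition 3.** A *$(g,B)$-certificate* for $\mathcal P$ consists of a set $I$ of memory states, an initial state $i_0$, action laws $\phi_i$, successors $i[a,o]\in I$, and vectors $\alpha_i\in\mathbb R^{\mathcal S}$. We require $\alpha_{i_0}=0$, $\alpha_i\le B$, and, for all $i$, $s$ and $q_s\in\mathcal P_s$,
$$
\alpha_i(s)+g\le\sum_a\phi_i(a)\Big(r(s,a)+\sum_{s',o}q_{s,a}(s')Z(o\mid a,s')\,\alpha_{i[a,o]}(s')\Big). \tag{B.1}
$$
Its *$\eta$-restart policy* starts at $i_0$ and plays $\phi_i$ in memory state $i$. After $(a,o)$, it moves to $i_0$ with probability $\eta$, and to $i[a,o]$ otherwise.

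**Lemma 3.** *Suppose that for every $Q'\in\mathcal P'$ some $Q\in\mathcal P$ satisfies $Q\ge(1-\eta)Q'$. Then the $\eta$-restart policy of a $(g,B)$-certificate for $\mathcal P$ satisfies*
$$
R_T\ge T(g-\eta B)-B
$$
*from every initial law, against every adversary using $\mathcal P'$.*

*Proof.* Let $I_t$ be the memory state and $D_t=B-\alpha_{I_t}(S_t)\ge0$. Each $D_t$ takes finitely many values, and $D_0=B$. Condition on the past, with $(I_t,S_t)=(i,s)$ and adversarial choice $Q'$. Choose $Q$ as in the hypothesis. Then
$$
\begin{aligned}
\mathrm E[D_{t+1}\mid\text{past}]
&=\eta B+(1-\eta)\sum_{a,s',o}\phi_i(a)q'_{s,a}(s')Z(o\mid a,s')\big(B-\alpha_{i[a,o]}(s')\big)\\
&\le\eta B+\sum_{a,s',o}\phi_i(a)q_{s,a}(s')Z(o\mid a,s')\big(B-\alpha_{i[a,o]}(s')\big)\\
&\le\eta B+D_t-g+\sum_a\phi_i(a)r(s,a).
\end{aligned}
$$
The first inequality uses nonnegativity of the summands, and the second is (B.1). Summing over $t<T$ gives $0\le\mathrm ED_T\le B+T(\eta B-g)+R_T$. $\square$

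*Proof of Theorem 1.*

*Step 1: the discounted span.* For $\gamma\in(0,1)$, the map $v\mapsto\mathcal T(\gamma v)$ is a contraction of the complete metric space $\mathcal V$. Its fixed point satisfies $0\le v_\gamma\le1/(1-\gamma)$. Let $\underline m$ and $\overline m$ be the minimum and maximum of $v_\gamma$.

Let $b^-$ minimize $v_\gamma$, let $Q^-$ attain $\mathcal T(\gamma v_\gamma)(b^-)$, and set $\nu_a=b^-Q^-_a$. Since $r\ge0$, we have $\gamma G_av_\gamma(\nu_a)\le\underline m$ for every $a$.

For every $b$ we have $bQ^\nu_a\ge\kappa\nu_a$. Lemma 1 with $\theta=1-\kappa$ therefore gives
$$
v_\gamma(b)\le1+\gamma\max_aG_av_\gamma(bQ_a^\nu)\le1+\kappa\,\underline m+(1-\kappa)\,\overline m .
$$
Maximizing over $b$ yields $\overline m-\underline m\le1/\kappa$.

*Step 2: the limit.* The functions $u_\gamma=v_\gamma-\min v_\gamma$ take values in $[0,1/\kappa]$. By Lemma 2, they are $\Lambda$-Lipschitz in $d_{\rm TV}$, where $\Lambda=1+\kappa^{-2}$. They satisfy
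$$
\mathcal T(\gamma u_\gamma)=u_\gamma+(1-\gamma)\min v_\gamma .
$$
By the Arzelà–Ascoli theorem, along some sequence $\gamma\uparrow1$ we have $u_\gamma\to u$ uniformly and $(1-\gamma)\min v_\gamma\to g^*\in[0,1]$. Nonexpansiveness of $\mathcal T$ gives (4.1). The limit $u$ is convex and $\Lambda$-Lipschitz.

*Step 3: the adversary.* Set $b_0=b$. Let $Q_t$ minimize $F_u(b_t,\cdot)$, and let $b_{t+1}$ be the normalization of $Z_{A_t,O_{t+1}}\big(b_t(Q_t)_{A_t}\big)$. Both $b_t$ and $Q_t$ are functions of $H_t$. Given $H_t$, the action $A_t$ is independent of $S_t$. By Bayes' rule and induction, $b_t$ is the law of $S_t$ given $H_t$ under every policy. Hence
$$
\mathrm E\big[r(S_t,A_t)+u(b_{t+1})\mid H_t,A_t\big]\le F_u(b_t,Q_t)=u(b_t)+g^* .
$$
Summing and using $u\ge0$ proves the second inequality in (4.2).

*Step 4: the controller.* Let
$$
C=\{\alpha\in\mathbb R^{\mathcal S}:\ \alpha\ge-\Lambda,\ \ b\cdot\alpha\le u(b)\text{ for all }b\in\Delta(\mathcal S)\}.
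$$
This set is compact and convex, contains $0$, and has all coordinates at most $1/\kappa$.

We claim that $u(x)=\max_{\alpha\in C}x\cdot\alpha$ on $\mathbb R_+^{\mathcal S}$. At a relative interior point $b$ of the simplex, take a supporting vector $\alpha$, so that $b\cdot\alpha=u(b)$ and $b'\cdot\alpha\le u(b')$ for all $b'$. Perturbing $b$ in the direction $\mathbf e_s-\mathbf e_{s'}$ shows $\alpha(s)-\alpha(s')\le\Lambda$. Also $\max_s\alpha(s)\ge u(b)\ge0$, so $\alpha\in C$. Continuity and homogeneity now give the claim.

Fix $\alpha\in C$. The set
$$
\Xi=\{(\phi,z):\ \phi\in\Delta(\mathcal A),\ z_{a,o}\in\phi(a)C\text{ for all }a,o\}
$$
is compact and convex. On $\Xi\times Y$, define the biaffine function
$$
\Phi=\sum_a\phi(a)r(b,a)+\sum_{s,a,o}(Z_{a,o}y_{s,a})\cdot z_{a,o}-b\cdot\alpha .
$$
If $(b,y)$ comes from $Q$, the claim gives
$$
\max_\Xi\Phi=F_u(b,Q)-b\cdot\alpha\ge u(b)+g^*-b\cdot\alpha\ge g^*.
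$$
By the minimax theorem, one pair $(\phi,z)$ achieves $\Phi\ge g^*$ on all of $Y$. Write $z_{a,o}=\phi(a)\,\alpha[a,o]$ with $\alpha[a,o]\in C$. Taking $b=\mathbf e_s$ gives (B.1).

We thus have a $(g^*,1/\kappa)$-certificate with memory set $C$ and initial state $0$. Lemma 3 with $\mathcal P'=\mathcal P$ and $\eta=0$ proves the first inequality in (4.2). $\square$

## Appendix C: Planning and Learning

We analyze the program in Algorithm 1, construct a finite net of kernels, and then prove Theorems 2 and 3. Assumption 1 is in force throughout.

**Lemma 4.** *For any $T\ge1$, the optimal value of the program in Algorithm 1 is*
$$
m_T=\max_\pi\min_s\inf_{\mathbf Q}R_T(\mathbf e_s,\pi,\mathbf Q),
$$
*and $Tg^*-1/\kappa\le m_T\le Tg^*$. The returned policy is the $0$-restart policy of an $(m_T/T,\,2/\kappa)$-certificate.*

*Proof.* For a $T$-step policy $\pi$, put $w_h=0$ when $|h|=T$. Otherwise put
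$$
w_h(s)=\min_{q_s\in\mathcal P_s}\sum_a\pi(a\mid h)\Big(r(s,a)+\sum_{s',o}q_{s,a}(s')Z(o\mid a,s')\,w_{hao}(s')\Big). \tag{C.1}
$$
The adversary faces a finite-horizon MDP on pairs $(h,s)$. Hence $b\cdot w_h$ is the worst-case reward of the continuation of $\pi$ after $h$, started from law $b$.

The feasible $x$ are exactly the products of the action probabilities of some policy $\pi$ along histories. Given $x$, backward induction shows that every feasible $z$ satisfies $z_h\le x_hw_h$, and that equality is feasible. This proves the formula for $m_T$. The maximum is attained because $w_\emptyset$ is continuous in $\pi$.

The policy $\pi^*$ in (4.2) gives $m_T\ge Tg^*-1/\kappa$. The second inequality in (4.2), at a minimizer of $u$, gives $m_T\le Tg^*$. At $\mathbf e_s$, the same inequality gives $w_h(s)\le(T-|h|)g^*+1/\kappa$.

For the optimal $\pi$, take histories of length less than $T$ as memory states, identifying those of length $T$ with $\emptyset$. Set $\alpha_\emptyset=0$ and
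$$
\alpha_h=w_h-(T-|h|)\,m_T/T\qquad(0<|h|<T).
$$
The right-hand side vanishes at $|h|=T$ and is nonnegative at $h=\emptyset$. So (C.1) implies (B.1) with gain $m_T/T$. Finally, $\alpha_h\le1/\kappa+(Tg^*-m_T)\le2/\kappa$. $\square$

**Lemma 5.** *Let $\mathcal P$ be as in Theorem 2(3), and let $\theta\in(0,1)$ be rational. In space polynomial in $N$ and the length of $\theta$, one can enumerate a finite set $\mathcal N\subseteq\mathcal P$ of rational kernels such that every $Q\in\mathcal P$ has some $\tilde Q\in\mathcal N$ with $\tilde Q\ge(1-\theta)Q$.*

*Proof.* Let $\bar Q$ be the kernel $Q^\nu$ for uniform $\nu_a$. Its entries are at least $\kappa/|\mathcal S|$.

*Case 1: polyhedral sets.* Cover the unit cube of kernel entries by a grid of boxes of side at most $\theta\kappa/|\mathcal S|$. In each box that meets $\mathcal P$, select a point of $\mathcal P$ by linear programming. The point selected in a box containing $(1-\theta)Q+\theta\bar Q$ dominates $(1-\theta)Q$.

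*Case 2: $f$-divergence balls.* Put $\mu=\theta\kappa/(2|\mathcal S|)$ and
$$
Q^\circ=(1-\theta)Q+\tfrac\theta2P+\tfrac\theta2\bar Q .
$$
Then $Q^\circ\ge(1-\theta)Q+\mu$. By convexity, each constraint function of the ball is at most $(1-\theta/2)\delta$ at $Q^\circ$.

On $[\mu/2,\infty)$, the function $f$ is Lipschitz with constant $\max\{f'(\infty),4f(\mu/4)/\mu\}$. We can compute an integer upper bound $L_f$ on this constant, of polynomial length. Among distributions with all entries at least $\mu/2$, the map $D_f(\cdot\|p)$ is then $L_f$-Lipschitz in $\|\cdot\|_1$.

Choose an integer $M\ge\max\{2/\mu,\ 4L_f|\mathcal S|/(\theta\delta)\}$ of polynomial length. Round $Q^\circ$ to a kernel with entries in $M^{-1}\mathbb Z$, changing each entry by at most $1/M$. The result is positive, dominates $(1-\theta)Q$, and has constraint values at most $(1-\theta/4)\delta$.

Let $\mathcal N$ consist of the positive grid kernels whose constraint values, evaluated to within $\theta\delta/8$, are at most $(1-\theta/8)\delta$. All of these are feasible, and the rounded kernel is among them. $\square$

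*Proof of Theorem 2.* Part 1 follows from Lemmas 3 and 4, since $1/(\kappa T)\le\varepsilon$.

For part 2, replace each inner minimum by its linear-programming dual. The objective coefficients of that minimum are linear in $z$, so the result is a single linear program. It has $\operatorname{poly}(N)$ variables and constraints for each of at most $(T+1)(|\mathcal A||\mathcal O|)^T$ histories.

For part 3, we may assume that $1/\varepsilon$ is an integer. Let $V_t=\mathcal T^t0$. Since $u-1/\kappa\le0\le u$, monotonicity gives
$$
u-1/\kappa+tg^*\le V_t\le u+tg^*.
$$
Thus $|V_t-tg^*|\le1/\kappa$ and $\operatorname{Span}(V_t)\le2/\kappa$. By Lemma 2, each $V_t$ is Lipschitz with constant $\Lambda'=1+2\kappa^{-2}$.

Take $\mathcal N$ from Lemma 5 with $\theta=\kappa\varepsilon/12$. Use the grid of beliefs with denominator $\lceil6\Lambda'|\mathcal S|/\varepsilon\rceil$. Define $\tilde V_t$ on this grid by the recursion of Definition 1, starting from $\tilde V_0=0$, with three changes:

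- minimize only over $\mathcal N$;
- round each posterior to the grid;
- round each computed value to a multiple of $\varepsilon/6$.

When applied to the exact function $V_t$, each change costs at most $\varepsilon/6$. For the first this follows from Lemma 1, and for the second from the Lipschitz bound. Before the final rounding, the modified recursion is nonexpansive. By induction, $|\tilde V_t-V_t|\le t\varepsilon/2$ on the grid.

For $T=\lceil2/(\kappa\varepsilon)\rceil$, it follows that $\tilde V_T(b)/T$ is within $\varepsilon$ of $g^*$ at any grid point $b$. Depth-first evaluation uses space $T\cdot\operatorname{poly}(N,\log(1/\varepsilon))$. Tabulating all values instead takes time $2^{\operatorname{poly}(N,\log(1/\varepsilon))}$. $\square$

*Proof of Theorem 3.* Put $\eta=\kappa\varepsilon/6$. By the multiplicative Chernoff bound and a union bound, the event $|\widehat P-P|\le\eta P$ has probability at least
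$$
1-2|\mathcal S|^2|\mathcal A|\,e^{-np_\wedge\eta^2/3}\ge1-\beta.
$$
On this event, $\widehat P\ge(1-\eta)P$ and $P\ge(1-\eta)\widehat P$.

Write $\widehat P=(1-\eta)P+\eta P^\circ$ for a kernel $P^\circ$. For $Q\in\mathcal P$, set $\widehat Q=(1-\eta)Q+\eta P^\circ$. Joint convexity gives
$$
U(\widehat q_{s,a},\widehat p_{s,a})\le(1-\eta)\,U(q_{s,a},p_{s,a}).
$$
Hence $\widehat Q\in\widehat{\mathcal P}$ and $\widehat Q\ge(1-\eta)Q$. The same argument applies with the two balls exchanged. By Lemma 1, the empirical operator satisfies
$$
\|\widehat{\mathcal T}v-\mathcal Tv\|_\infty\le\eta\operatorname{Span}(v)\qquad\text{for all }v\in\mathcal V .
$$

The empirical ball satisfies Assumption 1 with the same $\kappa$, so it has a Bellman solution $(\widehat u,\widehat g)$. Taking $v=u$ above and iterating gives $\|\widehat{\mathcal T}^tu-u-tg^*\|_\infty\le t\eta/\kappa$. By nonexpansiveness, $\widehat{\mathcal T}^tu$ stays within $\|u-\widehat u\|_\infty$ of $\widehat u+t\widehat g$. Dividing by $t$ and letting $t\to\infty$ yields $|\widehat g-g^*|\le\eta/\kappa=\varepsilon/6$.

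Since $\tilde g\in[\widehat g-\varepsilon/2,\widehat g]$, we obtain $|\tilde g-g^*|\le\varepsilon$. Finally, apply Lemma 3 to the certificate that Lemma 4 gives for $\widehat{\mathcal P}$, with the adversary using $\mathcal P$. The policy's long-run reward is at least
$$
\tilde g-2\eta/\kappa\ge g^*-\tfrac\varepsilon6-\tfrac\varepsilon2-\tfrac\varepsilon3=g^*-\varepsilon.\qquad\square
$$

## Appendix D: Lower Bounds

A rational probabilistic automaton has a state set $K$, an initial state $k_0$, a set of accepting states, and a rational stochastic matrix for each letter. Let $\operatorname{acc}(w)$ be the probability that it accepts the word $w$, and let $\operatorname{val}=\sup_w\operatorname{acc}(w)$. We use four known results.

- **(F1)** It is undecidable whether $\operatorname{val}>1/2$ (Paz, 1971; Gimbert and Oualhadj, 2010).
- **(F2)** For fixed $\xi\in(0,1/2)$, no algorithm distinguishes $\operatorname{val}>1-\xi$ from $\operatorname{val}\le\xi$ (Madani et al., 2003).
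- **(F3)** Consider a CNF formula whose variables are set in a given order, each either by a player or by a public fair coin. It is PSPACE-hard to distinguish optimal satisfaction probability $1$ from at most $1/2$. This follows from the public-coin protocol with perfect completeness for PSPACE (Shamir, 1992): encode the verifier's circuit in CNF, and let the player set the gate variables last.
- **(F4)** Under randomized Gap-ETH, no $\varphi(k)N^{o(k)}$-time algorithm distinguishes set systems in which some $k$ sets cover the universe from those in which every $k$ sets cover at most $2/3$ of it (Manurangsi, 2020, Corollary 2, in its gap form).

An *$L$-step task* is a POMDP whose states form layers $0,\dots,L$, with each transition advancing one layer. Layer $0$ has one state, and layer $L$ is $\{\text{win},\text{lose}\}$. The observation is a function of the state and reveals the layer. Let $\omega$ be the optimal probability of winning.

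**Lemma 6.** *From an $L$-step task, one can construct in polynomial time an SA-rectangular TV instance with $\delta=1/(400L)$ and*
$$
\tfrac9{20}\,\omega-\tfrac1{20}\le g^*\le\tfrac12\,\omega .
$$

*Proof.* Append layers $L+1,\dots,2L-1$ that retain the outcome, and return from layer $2L-1$ to layer $0$. The layer is always observed. The reward is $1$ in the winning states of layers $L,\dots,2L-1$, and $0$ elsewhere.

If the adversary uses $P$, each cycle is won with conditional probability at most $\omega$. So $g^*\le\omega/2$.

For the lower bound, let $T=20L$. Consider the policy that waits until it observes layer $0$ and then repeats an optimal task policy. Under $P$, from any state, it starts by time $2L$ and completes nine cycles by time $T$. It therefore earns at least $9L\omega$.

Against any adversary, the trajectory can be coupled to agree with the nominal one for $T$ steps, except with probability at most $T\delta=1/20$. Hence $m_T\ge9L\omega-T/20$. Lemma 4 gives $g^*\ge m_T/T$. $\square$

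*Proof of Theorem 4.* By Lemma 6, $\omega=1$ implies $g^*\ge2/5$, and $\omega\le2/3$ implies $g^*\le1/3$. An approximation within $1/40$ distinguishes these cases.

*Part 1.* Take a formula from (F3) with $m$ clauses. The task has $2m$ rounds. Each round draws a hidden uniform clause and then sets the variables in order, by actions or by observed coins. The state stores the layer, the clause, the last coin, and two hidden bits. One bit records whether the clause has been satisfied. The other records whether all earlier rounds succeeded. The task is won if every round satisfies its clause.

If the satisfaction probability is $1$, then $\omega=1$. Otherwise, condition on the earlier rounds. The current assignment is independent of the hidden clause, so the round fails with probability at least $1/(2m)$. Hence $\omega\le(1-1/(2m))^{2m}<2/3$. Both the task size and $1/\delta$ are polynomial.

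*Part 2.* Given a set system, the first transition draws a hidden uniform element. Each of the next $k$ actions names a set, and a hidden bit records whether the element has been covered. Only the layer is observed, so $\omega$ is the largest fraction that $k$ sets can cover. Here $L=k+1$ and $1/\delta=400(k+1)$. The claim follows from (F4).

*Part 3.* Given an automaton, build a blind POMDP on $K\cup\{\top,\bot,\dagger\}$. Its actions are the letters and stop. Define an auxiliary kernel $p'$ as follows. A letter acts on $K$ as in the automaton and sends the other three states to $\dagger$. Stop sends every state to $k_0$. Set
$$
p_{s,a}=\delta\,\mathbf e_\top+(1-\delta)p'_{s,a},\qquad q^0_{s,a}=\delta\,\mathbf e_\bot+(1-\delta)p'_{s,a}.
$$
The kernel $Q^0$ is feasible.

The base reward $\bar r$ is $1$ at $\top$, $0$ at $\bot$, and $\frac12$ elsewhere. Playing stop in a state of $K$ adds a bonus of $\frac12$ if that state is accepting, and $-\frac12$ otherwise.

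Start at $k_0$ and use $Q^0$. The expected base reward at each time $t\ge1$ is $(1-\delta)/2$. A stop preceded by the word $w$, read since the previous stop, has expected bonus
$$
(1-\delta)^{|w|+1}\big(\operatorname{acc}(w)-\tfrac12\big).
$$
For the first stop, the exponent is $|w|$. Therefore $\operatorname{val}\le\frac12$ implies $g^*\le(1-\delta)/2$.

For the converse, we show that $Q^0$ is a best response to every deterministic action sequence, at every horizon. We claim that the worst-case reward-to-go at time $t$ has the form $c_t+\bar r+\psi_t$, where $c_t$ is constant, $|\psi_t|\le\frac12$, and $\psi_t$ vanishes outside $K$. This holds at the last step.

Suppose it holds at $t+1$. That vector has span $1$, with a maximum at $\top$ and a minimum at $\bot$. No point of the TV ball can lower its nominal expectation by more than $\delta$, and $q^0_{s,a}$ lowers it by exactly $\delta$. The minimal expectation is therefore
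$$
c_{t+1}+(1-\delta)\big(\tfrac12+p'_{s,a}\cdot\psi_{t+1}\big).
$$
If $a$ is a letter, take $\psi_t(s)=(1-\delta)\,p'_{s,a}\cdot\psi_{t+1}$. If $a$ is stop, the displayed quantity does not depend on $s$, and we take $\psi_t$ to be the bonus. This proves the claim.

Consequently, if $\operatorname{acc}(w)>\frac12$, repeating $w$ followed by stop guarantees
$$
\frac{1-\delta}2+\frac{(1-\delta)^{|w|+1}}{|w|+1}\Big(\operatorname{acc}(w)-\frac12\Big)>\frac{1-\delta}2 .
$$
Thus $g^*>(1-\delta)/2$ exactly when $\operatorname{val}>\frac12$, and (F1) applies. $\square$

*Proof of Theorem 5(2).* Let $J$ be a common denominator of the automaton's probabilities. Write its transition from $k$ on letter $\sigma$ as $\chi(k,\sigma,j)$, with $j$ uniform in $\mathbb Z_J$.

The POMDP is blind. Its states are pairs $(k,x)$, with $k\in K\cup\{\top,\bot\}$ and $x\in\mathbb Z_J$. Initially $k=k_0$ and $x$ is uniform. Every nominal transition redraws $x$ uniformly and updates $k$ deterministically:

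- Action $(\sigma,y)$, with $y\in\mathbb Z_J$, sends $k\in K$ to $\chi(k,\sigma,x+y)$.
- Stop sends accepting states to $\top$ and the other states of $K$ to $\bot$.
- Restart sends every $k$ to $k_0$. All other actions fix $\top$ and $\bot$.

The reward is $\mathbf 1\{k=\top\}$. After deleting unreachable states, the restart action makes the model communicating.

Since $f'(\infty)=\infty$, every feasible row is supported on its nominal support. The adversary can therefore influence the new $x$, but cannot alter the update of $k$.

Fix a word $w$. Let the controller play its letters with independent uniform shifts $y_t$, and then play stop forever. Given all past states and actions, including $x_t$, the sum $x_t+y_t$ is uniform. The automaton is thus simulated exactly against every adversary, and the long-run reward is $\operatorname{acc}(w)$. Hence $\underline g\ge\operatorname{val}$.

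Now let the adversary use $P$, and condition on the action sequence. The $x_t$ are independent and uniform. So $\Pr(k_t=\top)$ is either zero or the acceptance probability of the word read between the last restart (or time $0$) and the next stop. Hence $\overline g\le\operatorname{val}$.

The value therefore exists and equals $\operatorname{val}$ for every $\delta$. Approximating it within $\varepsilon<1/2$ would contradict (F2) with any positive $\xi<1/2-\varepsilon$. $\square$
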